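# Uniform Excludability and the Size of the Opponent's Memory

Claude

*Autonomous unpublished manuscript*

Lehrer and Solan showed that in a finite repeated game with vector payoffs, a closed set that contains no convex approachable set can be excluded against bounded-recall strategies, after a number of stages that depends on the opponent's strategy. They left open what happens if this number may depend only on the size of his memory. We prove that, against randomizing automata or bounded-recall strategies, the sets excludable in this stronger sense are exactly those excludable in Blackwell's sense. If the opponent has $D+1\ge 2$ actions and payoffs lie in the unit ball, the distance that can be guaranteed uniformly against $k$-state automata exceeds Blackwell's by at most $4Dk^{-1/D}$. For every $D$ we construct a game in which this order is attained, by sets that depend on $k$. For sets that are not excludable in Blackwell's sense, we also show that the horizon is at least doubly exponential in the recall, even when the opponent's probabilities are multiples of a suitable fixed fraction.

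*Key words:* repeated games; vector payoffs; excludability; finite automata; bounded recall; lower bounds

*MSC subject classification:* 91A20, 91A05

## 1. Introduction

In Blackwell's [2] repeated games with vector payoffs, Player 2 *excludes* a set if she keeps the average payoff away from it, with high probability, from some stage on. That stage, the *horizon*, must be the same for all strategies of Player 1. Blackwell gave a geometric condition for the dual notion of approachability, and Hou [4] and Spinat [8] showed that every closed approachable set has a subset that satisfies it.

Lehrer and Solan [5, 6] studied these notions when Player 1 has bounded memory. The main theorem of [5] is that every closed set that contains no convex approachable set is excludable against bounded-recall strategies. This covers many sets that are not excludable in Blackwell's sense, but the horizon depends on Player 1's strategy, which Player 2 does not know. The authors note that a horizon common to all strategies would lead back to Blackwell's notion. They propose, as an open direction, the intermediate requirement that the horizon depend only on the length of the recall or on the number of states [5, §2.3].

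Our first result settles this question. The intermediate notion coincides with Blackwell's, for bounded recall and for automata alike. Thus the theorem of [5] admits the proposed improvement only for sets that were already excludable against an unrestricted opponent.

We then measure how fast the advantage of Player 2 disappears. When Player 1 has $D+1$ actions, a bound of $k$ on the number of his states is worth $O(k^{-1/D})$ in distance. Our main construction shows that the exponent is optimal for every $D$, even though the automata may randomize and their states are hidden. In particular, in general no single memory size suffices for the equivalence.

Finally, one can force the horizon to depend only on the recall by allowing only finitely many probabilities. For sets that are not excludable, and a sufficiently fine fixed grid of probabilities, we show that the resulting horizon is at least doubly exponential.

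Several ingredients come from earlier work. Testing a point by a fixed mixed action, played for a time proportional to the elapsed time, is the idea behind the necessary condition of [4, 8]. We use Blackwell's condition in the local form of As Soulaimani, Quincampoix, and Sorin [1]. Rare random transitions as a substitute for a long memory go back to Hellman and Cover [3]. Marking blocks by one's own actions is a device of [6], and following a candidate strategy until it fails is a device of [5].

## 2. The model and the main results

### 2.1. Repeated games with vector payoffs

The players have finite action sets $I$ and $J$, and the payoffs $u_{i,j}$ lie in the Euclidean unit ball of $\mathbb R^d$. We write $|I|=D+1$ and assume $D\ge1$, since otherwise Player 1 has only one strategy. Actions are observed. The bilinear extension of the payoff is $u_{p,q}$, the average payoff in the first $n$ stages is $\bar x_n$, and $\mathcal S$ is the set of all strategies of Player 1. Throughout, $F\subseteq\mathbb R^d$ is nonempty, and $B(F,\delta)=\{x:d(x,F)\le\delta\}$.

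### 2.2. Strategies with bounded memory

We use the definitions of [5]. A *$t$-bounded-recall strategy* chooses a mixed action as a function of the last $t$ action pairs, starting from a virtual initial memory. An *automaton* has finitely many states and an initial distribution. Each state carries a mixed action, and the next state is drawn from a distribution that depends on the current state and action pair. Player 2 does not observe the state.

Let $\mathcal R_t$ be the set of $t$-bounded-recall strategies, and let $\mathcal A_k$ be the set of strategies implemented by automata with at most $k$ states. Then $\mathcal R_t\subseteq\mathcal A_k$ for $k=|I\times J|^t$.

### 2.3. Uniform excludability

**Definition 2.1.** A strategy $\tau$ of Player 2 *keeps distance $\varepsilon$ from $F$ against* $\mathcal C\subseteq\mathcal S$ if
$$\lim_{N\to\infty}\ \sup_{\sigma\in\mathcal C}\ \mathbf P_{\sigma,\tau}\Big(\inf_{n\ge N}d(\bar x_n,F)<\varepsilon\Big)=0 .$$
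The *margin* $e(F,\mathcal C)$ is the supremum of the numbers $\varepsilon\ge0$ for which such a $\tau$ exists. We set $e(F)=e(F,\mathcal S)$.

A set is *excludable* in Blackwell's sense exactly when $e(F)>0$. The notion proposed in [5] is the following.

**Definition 2.2.** $F$ is *uniformly excludable against automata* if there are $\tau$ and $\varepsilon>0$ such that $\tau$ keeps distance $\varepsilon$ from $F$ against $\mathcal A_k$ for every $k$. *Uniform excludability against bounded-recall strategies* is defined in the same way with the classes $\mathcal R_t$.

### 2.4. Results and examples

**Theorem 2.1.** *The following are equivalent.*

- *$F$ is excludable.*
- *$F$ is uniformly excludable against automata.*
- *$F$ is uniformly excludable against bounded-recall strategies.*

**Example 2.1.** Let $I=J=\{0,1\}$ and, up to scaling, $u_{i,j}=(i,j)$. Let $F=\{(y^2,y):0\le y\le1\}$. An approachable closed subset of $F$ contains $(0,0)$ and $(1,1)$, so it is not convex. By [5], $F$ is excludable against bounded-recall strategies.

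Suppose Player 1 plays 0 until, with a tiny probability per stage, he moves to 1 forever. This requires recall one. The average payoff then travels from the left side of the square to the right side, and comes arbitrarily close to $F$ at an arbitrarily late stage. Hence $F$ is not uniformly excludable.

In general Player 1 needs many mixed actions, used in an order that depends on the play. He will simply guess this order. The number of mixed actions that he can store determines the following bounds.

**Theorem 2.2.** *There is a constant $C$, depending only on $D$, such that for every game, every $F$, and all $k,t\ge1$,*
$$e(F)\le e(F,\mathcal A_k)\le e(F)+4Dk^{-1/D},\qquad e(F)\le e(F,\mathcal R_t)\le e(F)+Ct^{-1/2}.$$

The upper bounds remain valid if Player 2 may choose her strategy knowing the horizon, the error probability, and the strategy of Player 1. We do not claim that the rate for bounded recall is optimal. The rate for automata is.

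**Theorem 2.3.** *For every $D\ge1$ there are a game with $|I|=D+1$ and a constant $c>0$ such that, for every $k$, some compact set $F_k$ satisfies*
$$e(F_k)=0\qquad\text{and}\qquad e(F_k,\mathcal A_k)\ge c\,k^{-1/D}.$$

Since $\mathcal R_t\subseteq\mathcal A_k$ for large $k$, no single recall length and no single number of states can replace the whole family in Theorem 2.1.

Call a bounded-recall strategy or an automaton *$M$-coarse* if all its probabilities are multiples of $1/M$. There are finitely many $M$-coarse strategies in $\mathcal R_t$, so the theorem of [5] provides a common horizon for them. Our last result bounds such horizons from below.

**Theorem 2.4.** *Let $\varepsilon>e(F)$. There are $M\in\mathbb N$ and $c,\eta>0$ such that for every sufficiently large $t$ some $M$-coarse $\sigma\in\mathcal R_t$ satisfies*
$$\mathbf P_{\sigma,\tau}\Big(\inf_{n\ge N}d(\bar x_n,F)<\varepsilon\Big)\ge\eta\quad\text{for every }\tau,\qquad\text{where }N=2^{2^{ct}}.$$
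*For every sufficiently large $k$, the same holds for some $M$-coarse automaton with at most $k$ states, with $N=2^{ck}$.*

## 3. Proofs

We use Blackwell's theorem in the following form ([2]; see also [7, Theorem 1.1]). Let $K$ be nonempty and closed. Suppose that for every $z\notin K$ there are a nearest point $x\in K$ and a mixed action $q$ with $\langle z-x,u_{p,q}-x\rangle\le0$ for all $p$. Then Player 2 has a strategy $\tau$ such that, for every $\rho>0$,
$$\lim_{N\to\infty}\sup_{\sigma\in\mathcal S}\mathbf P_{\sigma,\tau}\Big(\sup_{n\ge N}d(\bar x_n,K)\ge\rho\Big)=0 .$$

### 3.1. Strategies that switch rarely

Let $P\subseteq\Delta(I)$ be a finite set, arranged in a cycle. A *$(P,\gamma)$-switching strategy* with round length $b$ and rate $\pi$ has the following form.

- The play is divided into rounds of $b$ stages, and each round has a *current* element of $P$.
- Outside a fixed set of at most $\gamma b$ stages of each round, Player 1 draws his action afresh from the current element.
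- After round $r$ the current element moves to its successor if $\xi_r=1$, and stays if $\xi_r=0$. The variables $\xi_r,\xi_{r+1},\dots$ are i.i.d. Bernoulli$(\pi)$, independent of the current element of round $r$ and of the play before that round.

We call $T=b/\pi$ the *time scale* of the strategy.

**Proposition 3.1.** *Suppose every mixed action of Player 1 is within $\ell_1$-distance $\delta$ of $P$, and let $\varepsilon>e(F)+\delta+2\gamma$. There are $\eta,\pi_0>0$ such that every $(P,\gamma)$-switching strategy $\sigma$ with rate $0<\pi\le\pi_0$ and time scale $T$ satisfies*
$$\mathbf P_{\sigma,\tau}\Big(\inf_{n\ge T}d(\bar x_n,F)<\varepsilon\Big)\ge\eta\qquad\text{for every }\tau .$$

**Proof.** Otherwise there are pairs $(\sigma_\nu,\tau_\nu)$, with laws $\mathbf P_\nu$ and rates $\pi_\nu\to0$, along which this probability tends to zero. Note that $T_\nu\to\infty$. We derive that $e(F)\ge\varepsilon-\delta-2\gamma$.

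*Step 1. The points that are visited.* For $s\ge1$ put $X_\nu(s)=\bar x_{\lceil sT_\nu\rceil}$ and
$$K_s=\{x:\ \limsup_\nu\mathbf P_\nu(|X_\nu(s)-x|<\rho)>0\text{ for every }\rho>0\}.$$
This is a closed subset of the unit ball, and all its points are at distance at least $\varepsilon$ from $F$. By a finite covering argument, $K_s$ meets every compact set $Z$ with $\limsup_\nu\mathbf P_\nu(X_\nu(s)\in Z)>0$. In particular $K_s\ne\emptyset$. Let $K$ be the closure of $\bigcup_sK_s$.

*Step 2. An invariance property.* Write $G(p)=\{u_{p,q}:q\in\Delta(J)\}$. We claim that for all $x\in K$, $p\in P$, and $\lambda\in(0,1)$,
$$K\ \text{ meets }\ Z:=(1-\lambda)x+\lambda B(G(p),2\gamma).\tag{1}$$
By compactness we may assume $x\in K_s$. Put $s'=s/(1-\lambda)$, fix $0<\rho<s'-s$, and omit the index $\nu$.

Let $r$ be the first round that begins after stage $\lceil sT\rceil$. Condition on the play before round $r$ and on its current element. Consider the event that:

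- the first $\lfloor\rho/\pi\rfloor$ of the variables $\xi_r,\xi_{r+1},\dots$ contain exactly the number of ones, between $0$ and $|P|-1$, that makes $p$ current; and
- the following $\lceil(s'-s)/\pi\rceil$ variables vanish.

By the Poisson limit theorem, its conditional probability is bounded below by a positive constant for large $\nu$.

On this event Player 1 plays $p$ at all but $(\rho+\gamma(s'-s)+o(1))T$ of the stages between $\lceil sT\rceil$ and $\lceil s'T\rceil$. Let $p_n$ be his mixed action at stage $n$. The vectors $u_{i_n,j_n}-u_{p_n,j_n}$ are bounded martingale differences, so their sum over these stages is $o(T)$ in probability. Hence, if also $|X(s)-x|<\rho$, then $X(s')\in B(Z,4\rho)$ outside an event of vanishing probability.

Since $x\in K_s$, Step 1 shows that $K_{s'}$ meets $B(Z,4\rho)$. Letting $\rho\to0$ proves (1).

*Step 3. Blackwell's condition.* Put $\alpha=\delta+2\gamma$ and take $z\notin B(K,\alpha)$. Let $x$ be a nearest point of $K$ to $z$, and let $v=(z-x)/|z-x|$. For $p\in P$, (1) provides $y_\lambda\in B(G(p),2\gamma)$ with $|z-x-\lambda(y_\lambda-x)|\ge|z-x|$. Squaring gives $\langle v,y_\lambda-x\rangle\le O(\lambda)$. Thus $\min_q\langle v,u_{p,q}-x\rangle\le2\gamma$ for $p\in P$, and this minimum is at most $\alpha$ for every $p\in\Delta(I)$.

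By the minimax theorem, a single $q$ satisfies $\langle v,u_{p,q}-(x+\alpha v)\rangle\le0$ for all $p$. The point $x+\alpha v$ is a nearest point of $B(K,\alpha)$ to $z$, so Blackwell's theorem applies to $B(K,\alpha)$. This set is at distance at least $\varepsilon-\alpha$ from $F$. Therefore $e(F)\ge\varepsilon-\alpha$, a contradiction. ∎

### 3.2. The equivalence and the length of the horizon

Write $I=\{0,1,\dots,D\}$. Let $P_M$ consist of the mixed actions that give each of the actions $1,\dots,D$ a probability in $\{0,1/M,\dots,(M-1)/M\}$. Then $|P_M|\le M^D$, and rounding down shows that we may take $\delta=2D/M$.

A bounded-recall strategy can store the current element in its own actions.

**Lemma 3.1.** *Consider a Markov chain with at most $2^m$ states, each carrying a mixed action and having at most two successors. Let $w\ge3$ and $m\le(w-1)(w-2)$. Some $2w^2$-bounded-recall strategy plays in frames of $w^2$ stages, makes one transition of the chain per frame, and plays the mixed action of the current state at all but $3w+m$ fixed stages of each frame. At those stages it uses only the probabilities $0$, $1$, and transition probabilities of the chain.*

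**Proof.** Divide a frame into $w$ lines of $w$ stages. Player 1 plays 1 throughout the first line, and plays 0 at the first and last stage of every other line. In the first $m$ remaining stages he writes the binary name of the new state. Each bit is drawn from its conditional distribution, given the previous name and the bits already written. In all other stages he plays the mixed action of the new state.

A string of $w$ consecutive ones occurs only as a first line. His last $2w^2$ actions therefore reveal his position in the frame, the previous name, and the part of the current name already written. The initial memory consists of two virtual frames. On memories that never occur he plays 0. ∎

**Proof of Theorem 2.2.** The lower bounds are immediate.

Let $M=\lfloor k^{1/D}\rfloor\ge k^{1/D}/2$. The automaton with state set $P_M$ that advances along the cycle with probability $\pi$ is a $(P_M,0)$-switching strategy. Its time scale $1/\pi$ is arbitrarily large. Proposition 3.1 gives $e(F,\mathcal A_k)\le e(F)+2D/M\le e(F)+4Dk^{-1/D}$.

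For large $t$, put $w=\lfloor\sqrt{t/2}\rfloor$ and apply Lemma 3.1 to the same chain on $P_w$, with $m=\lceil D\log_2w\rceil$. This yields switching strategies in $\mathcal R_t$ with $\gamma=(D+4)/w$ and arbitrarily small rates. Hence $e(F,\mathcal R_t)\le e(F)+(4D+8)/w$. Small values of $t$ are covered by enlarging $C$, since any two margins differ by at most 2. ∎

**Proof of Theorem 2.1.** Each statement implies the next. If the third holds with distance $\varepsilon$, then $\varepsilon\le e(F)+Ct^{-1/2}$ for every $t$, so $e(F)>0$. ∎

**Proof of Theorem 2.4.** Choose an even $M$ and $\gamma\in(0,1)$ with $2D/M+2\gamma<\varepsilon-e(F)$. Consider a chain that tosses a fair coin at every step and works in rounds of $\ell$ steps. It remembers an element of $P_M$, the position in the round, and whether all tosses of the round so far were heads. The element advances at the end of a round if all $\ell$ tosses were heads. This chain has at most $2M^D\ell$ states, and its switching rate is $2^{-\ell}$.

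For automata take $\ell=\lfloor k/(2M^D)\rfloor$. For recall take $w=\lfloor\sqrt{t/2}\rfloor$ and $\ell=2^{\lfloor\gamma w^2/2\rfloor}$, and apply Lemma 3.1, choosing the virtual state to be at the end of a round. Here $m=\gamma w^2/2+O(1)$, so $3w+m\le\gamma w^2$ for large $t$.

In both cases we obtain an $M$-coarse $(P_M,\gamma)$-switching strategy with time scale at least $2^\ell$. Proposition 3.1 completes the proof. ∎

### 3.3. Testing an automaton

The proof of Theorem 2.3 rests on scalar tests of which an automaton with $k$ states can withstand at most $k$.

**Lemma 3.2.** *Let $\mathcal Q$ be a finite set of mixed actions of Player 2 with a common support, let $g_1,\dots,g_V:I\times J\to\mathbb R$, and let $\alpha>0$. Suppose that for all $\mu\ne\mu'$ some $q\in\mathcal Q$ satisfies*
$$g_\mu(p,q)+g_{\mu'}(p,q)\ge2\alpha\quad\text{for every }p.\tag{2}$$
*For every $k$ there are constants $c,T_0>0$ and $T$-stage strategies $\tau_{\mu,T}$, using only mixed actions in $\mathcal Q$, with the following property. Every automaton with at most $k$ states has a set of at most $k$ exceptional indices such that, for every other $\mu$, every initial state, and every $T\ge T_0$, the average of $g_\mu$ under $\tau_{\mu,T}$ is at least $\alpha/4$ with probability at least $1-\exp(-cT^{1/3})$.*

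**Proof.** *Step 1. A fixed automaton.* Each $q\in\mathcal Q$ induces a Markov chain on the states. These chains have the same recurrent classes, because the support is common. Let $p_E(q)$ be the stationary average of the mixed actions in the class $E$. By (2), for each $E$ at most one index $\mu$ satisfies $\max_qg_\mu(p_E(q),q)<\alpha$. Declare these indices exceptional. There are at most $k$ of them.

Define the *routine* $(\mu,\ell)$ as follows: play each $q\in\mathcal Q$ for $\ell$ stages, and then play for $\ell^2$ stages the one with the highest observed average of $g_\mu$. As $\ell\to\infty$, a recurrent class $E$ is reached within $\sqrt\ell$ stages with probability tending to one. By the ergodic theorem, the observed averages then converge in probability to the numbers $g_\mu(p_E(q),q)$. So for some $\ell$ the expected average of $g_\mu$ over the routine exceeds $\alpha/2$, for every nonexceptional $\mu$ and from every state.

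*Step 2. Compactness.* For fixed $\ell$, these expectations are continuous in the output and transition probabilities. The conclusion of Step 1 thus holds on a neighborhood of the automaton, with the same $\ell$ and the same exceptional set. The space of $k$-state automata is compact, and smaller automata can be padded with extra states. Hence finitely many values of $\ell$ serve all automata. Each automaton inherits its exceptional set from a neighborhood that contains it.

*Step 3. Combining the routines.* The strategy $\tau_{\mu,T}$ goes through these values of $\ell$ in order. It repeats the routine $(\mu,\ell)$ until, at the end of a repetition, the sum of $g_\mu-\alpha/2$ over all stages of this routine is below $-T^{2/3}$. It then moves to the next value, if there is one.

For the value that serves the given automaton, these sums form a submartingale with bounded increments. By Azuma's maximal inequality they stay above $-T^{2/3}$ with probability at least $1-\exp(-cT^{1/3})$. On this event each routine used contributes at least $-T^{2/3}-O(1)$. The total of $g_\mu$ is then at least $\alpha T/2-O(T^{2/3})\ge\alpha T/4$ for large $T$. ∎

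### 3.4. Optimality of the exponent

Here we prove Theorem 2.3. The idea is as follows. Player 1 can lead his empirical mixed action along a corridor through more than a constant times $k$ grid points. The set $F$ forces Player 2 to change the sign of one coordinate, the *lever*, between the two ends of the corridor. She can do so safely whenever the two players' actions show some covariance.

An unrestricted Player 1 keeps the covariance small throughout. An automaton fails to do so at one of the grid points, by Lemma 3.2. Additional coordinates, the *timers*, prevent him from resting in the corridor. Without them he could pass some tests by luck early in the play and use this gain much later.

**Proof of Theorem 2.3.** We use the maximum norm $\|\cdot\|$, with distance function $\operatorname{dist}$, and payoffs in the cube $[-1,1]^d$. Dividing the payoffs and the set by $\sqrt d$ at the end changes only the constant.

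*Step 1. The game and the set.* Put
$$S=10^5D,\qquad\Lambda=2S+4,\qquad Q=\Lambda+4 .$$
Player 1 chooses $a\in\{0,e_1,\dots,e_D\}\subseteq\mathbb R^D$, and we identify a mixed action with its mean. Player 2 chooses

- *bets* $z=(z^0,\dots,z^{2D})\in\{-1,1\}^{2D+1}$,
- a *lever* $y\in\{-1,1\}$, and
- *timers* $r\in\{0,1\}^{\mathbb Z/Q\mathbb Z}$.

The payoff is $(a,z,az^{\top},y,r)$. This game depends only on $D$. For a point $x=(a,z,W,y,r)$ of the cube, define the covariance matrix $C(x)=W-az^\top$. The map $C$ is 3-Lipschitz on the cube. We write $C_n=C(\bar x_n)$.

Given $k$, let $M$ be the least integer with $V:=(M+1)^D\ge6Qk$, and put
$$h=\frac1{DM},\qquad\rho=\frac hS,\qquad\kappa=2^{-2S-2}\rho,\qquad\lambda=\frac\kappa{32}.$$
Since $M\le(6Qk)^{1/D}$, the number $\lambda$ is at least a constant times $k^{-1/D}$.

The points of $h\{0,\dots,M\}^D$ are mixed actions. List them as $\theta_1,\dots,\theta_V$ along a Hamiltonian path of the grid, and let $E_\mu$ be the segment $[\theta_\mu,\theta_{\mu+1}]$. Nonconsecutive segments are at distance at least $h$ from each other. So are a segment and any grid point other than its endpoints.

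Let $L=\bigcup_{\mu<V}L_\mu$, where $L_\mu$ consists of the points of the cube with
$$\operatorname{dist}(a,E_\mu)\le3\rho,\qquad\|C(x)\|\le6\rho,\qquad\text{and, if }\mu\ge2,\quad r^{\mu-1}\ge2\kappa .$$
Timer indices are read modulo $Q$. The set $F=F_k$ is the union of the following subsets of the cube:

- the *wall* $L\cap\{y=0\}$;
- the *gates* $\{\|a-\theta_\mu\|\le3\rho,\ r^\mu\le\rho/2\}$, for $1\le\mu\le V$;
- the *ends* $\{\|a-\theta_1\|\le3\rho,\ y\ge0\}$ and $\{\|a-\theta_V\|\le3\rho,\ y\le0\}$.

*Step 2. $F$ is not excludable.* Divide every segment into $S$ equal parts, obtaining points $p^0=\theta_1,p^1,\dots,p^{S(V-1)}=\theta_V$. Fix a large $n_1$. Player 1 plays $p^0$ up to stage $n_1$, and plays $p^l$ at the stages $2^{l-1}n_1<n\le2^ln_1$. Let $p_n$ be his mixed action at stage $n$, and let $n_\mu=2^{S(\mu-1)}n_1$, so that $p_{n_\mu}=\theta_\mu$.

A geometric sum gives $\frac1n\sum_{t\le n}\|p_t-p_n\|\le2\rho$. By Azuma's inequality, with probability tending to one as $n_1\to\infty$, uniformly in $\tau$, all $n\in[n_1,n_V]$ satisfy
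$$\|\bar a_n-p_n\|\le3\rho\qquad\text{and}\qquad\|\bar W_n-p_n\bar z_n^\top\|\le3\rho .$$
Hence $\|C_n\|\le6\rho$.

Suppose the average avoids the gates and the ends at these stages. Then $\bar r^\mu_{n_\mu}>\rho/2$ for every $\mu$. For $\mu\ge2$ and $n\in[n_\mu,n_{\mu+1}]$ it follows that $\bar r_n^{\mu-1}\ge4^{-S}\rho/2=2\kappa$. So $\bar x_n\in L$ throughout $[n_1,n_V]$. Moreover $\bar y_{n_1}<0<\bar y_{n_V}$. The partial sums of the lever change by $\pm1$, so $\bar y_n=0$ at some intermediate stage, and the average is then in the wall. Thus $e(F)=0$.

*Step 3. The tests.* Player 2 will draw the coordinates of her action independently, so her mixed action is determined by their means. Let $\varphi_\mu^l$ be the fractional part of $\sqrt2\,\theta_\mu^l/h$, and set
$$g_\mu=\sum_{l=1}^D(\theta_\mu^l-a^l)(z^l+\varphi_\mu^lz^{D+l}).$$

Given $\mu\ne\mu'$, choose $l$ such that the integer $j=(\theta^l_\mu-\theta^l_{\mu'})/h$ is nonzero. If $j'$ is the integer nearest to $j\sqrt2$, then $|2j^2-j'^2|\ge1$. Hence $|\varphi^l_\mu-\varphi^l_{\mu'}|\ge|j\sqrt2-j'|\ge1/(4|j|)$.

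Give $z^{D+l}$ the mean $\beta=\pm\frac12$, give $z^l$ the mean $-\beta(\varphi^l_\mu+\varphi^l_{\mu'})/2$, and give the other bets among $z^1,\dots,z^{2D}$ the mean zero. For the appropriate sign of $\beta$ and every $p$,
$$g_\mu(p,q)+g_{\mu'}(p,q)=\tfrac\beta2(\theta^l_\mu-\theta^l_{\mu'})(\varphi^l_\mu-\varphi^l_{\mu'})\ge h/16 .$$

A *context* is a triple $(\zeta,s,o)\in\{-1,1\}^2\times\mathbb Z/Q\mathbb Z$. It prescribes $z^0=\zeta$, the mean $s\lambda$ for the lever, the mean $\rho$ for timer $o$, and zero for the other timers. For each context, the bets above yield a finite set of mixed actions with a common support, and Lemma 3.2 applies with $\alpha=h/32$. For a given automaton in $\mathcal A_k$, call $\mu$ *exceptional* if it is exceptional in some context. There are at most $4Qk$ such indices.

*Step 4. The strategy of Player 2.* Let $m_n$ be the index of a grid point nearest to $\bar a_n$. Call stage $n$ *blocked* if $\operatorname{dist}(\bar x_n,L)\le\kappa$. Call it a *reset* if it is not blocked or if $m_n\in\{1,2,V\}$. Define signs by $s_0=-1$ and
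$$s_n=\begin{cases}-1&\text{if }n\text{ is a reset and }m_n\le Q,\\+1&\text{if }n\text{ is a reset and }m_n>Q,\\s_{n-1}&\text{otherwise.}\end{cases}$$
Let $Y_n$ and $R^o_n$ be the sums of the means of the lever and of timer $o$ over the first $n$ stages. At stage 1 all these means are zero and the bets are arbitrary. Afterward Player 2 acts as follows.

- At stage $n+1$ the mean of the lever is the point of $[-1,1]$ nearest to $(n+1)s_n\lambda-Y_n$.
- At stage $n+1$ the mean of timer $m_n$ is the point of $[0,1]$ nearest to $(n+1)\rho-R_n^{m_n}$. The other timers are zero.
- The bets are organized in *epochs* $(T,2T]$, where $T$ is a power of two. Throughout the epoch $z^0=\zeta$, where $\zeta=-1$ if $\bar z^0_T\ge0$ and $\zeta=1$ otherwise. The other bets follow the strategy $\tau_{m_T,T}$ of Lemma 3.2 for the context $(\zeta,s_T,m_T)$.

By induction, $|Y_n|\le n\lambda$ and $0\le R_n^o\le n\rho$. While a target is unchanged, the gap to it shrinks by at least $1/2$ per stage until it vanishes. This gives the following property.

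**(P1)** If $s_t=s$ for $t_1\le t<t_2$, then $Y_t=ts\lambda$ for $(1+4\lambda)t_1\le t\le t_2$. If $m_t=\mu$ for $t_1\le t<t_2$, then $R_t^\mu=t\rho$ for $(1+2\rho)t_1\le t\le t_2$.

Call an epoch *regular* if the means of the lever and the timers agree with its context at all its stages. Up to the first disagreement, the play in an epoch is that of Lemma 3.2. Let $N_0\ge16/\kappa$, and let $\mathcal E$ be the event that:

- $|\bar y_n-Y_n/n|\le\lambda/2$ and $|\bar r^o_n-R^o_n/n|\le\lambda/2$ for all $o$ and all $n\ge N_0$; and
- in every regular epoch $(T,2T]$ with $T\ge N_0$ and $m_T$ nonexceptional, the average of $g_{m_T}$ is at least $h/128$.

By Azuma's inequality and Lemma 3.2, the probability of $\mathcal E$ tends to one as $N_0\to\infty$, uniformly over $\mathcal A_k$. We work on $\mathcal E$ from now on.

*Step 5. Runs of blocked stages.* For a blocked stage $t\ge N_0$, choose $\mu_t$ with $\operatorname{dist}(\bar x_t,L_{\mu_t})\le\kappa$. Then
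$$\operatorname{dist}(\bar a_t,E_{\mu_t})\le4\rho,\qquad\|C_t\|\le7\rho,\qquad m_{t-1},m_t\in\{\mu_t,\mu_t+1\}.\tag{3}$$
The last statement uses $\|\bar a_t-\bar a_{t-1}\|\le1/t\le\rho$.

Let $C^0_t$ be the column of $C_t$ that corresponds to $z^0$. Since $z^0=\zeta$ throughout the epoch $(T,2T]$, direct substitution gives
$$tC_t^0=T(\bar W^0_T-\zeta\bar a_T)+T(\zeta-\bar z^0_T)\,\bar a_t\qquad(T\le t\le2T).$$
Here $|\zeta-\bar z_T^0|\ge1$. Subtracting this identity at two blocked stages $t,t'\in[T,2T]$ gives $\|\bar a_t-\bar a_{t'}\|\le28\rho$. As $36\rho<h$, also $|\mu_t-\mu_{t'}|\le1$. Passing through consecutive epochs, we obtain:

**(P2)** If all stages in $[t,t']$ are blocked and $N_0\le t\le t'\le2^jt$, with $j$ an integer, then $\|\bar a_t-\bar a_{t'}\|\le28(j+1)\rho$ and $|\mu_t-\mu_{t'}|\le j+1$.

The timers give a lower bound on the speed.

**(P3)** If $t\ge2^\Lambda N_0$, all stages in $[2^{-\Lambda}t,t]$ are blocked, and $\mu_t\ge2$, then $m_{t'}=\mu_t-1$ for some $t'\in[2^{-\Lambda}t,t)$.

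Indeed, $\bar r_t^{\mu_t-1}\ge\kappa$, so $R_t^{\mu_t-1}>t\kappa/2$. At stage $\lceil2^{-\Lambda}t\rceil$ this sum was at most $2^{1-\Lambda}t\rho=t\kappa/2$. It has increased since then, so $m_{t'}\equiv\mu_t-1\pmod Q$ for some $t'$ in the stated range. By (3) and (P2), $|m_{t'}-(\mu_t-1)|\le\Lambda+3<Q$, and equality follows.

*Step 6. The sign does not change at late blocked stages.* Put $N_1=2^{\Lambda(V+1)}N_0$. Suppose that $n\ge N_1$ is blocked and $s_n\ne s_{n-1}$. Then $m_n\in\{1,2,V\}$. Let $n_*$ be the last reset before $n$, or $0$ if there is none. All stages in $(n_*,n]$ are blocked, and $s_t=s_{n-1}$ for $n_*\le t<n$.

*Case 1: $m_n\le2$.* Then $s_{n-1}=1$, so $m_{n-1}\ge3$, and (3) gives $\mu_n=2$. If $n_*<2^{-\Lambda}n$, then (P3) gives a stage in $(n_*,n)$ with index 1. That stage is a reset, which is impossible. If $n_*\ge2^{-\Lambda}n$, then (3) and (P2) give $m_{n_*}\le\mu_{n_*+1}+1\le\Lambda+4=Q$. Thus $s_{n_*}=-1$, again a contradiction.

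*Case 2: $m_n=V$.* Then $s_{n-1}=-1$ and $\mu_n=V-1$. Starting from $t=n$, we move backward as long as $\mu_t>Q$.

- If $n_*\ge2^{-\Lambda}t$, we move to $n_*+1$, where $\mu_{n_*+1}\le m_{n_*}\le Q$.
- Otherwise (P3) gives $t'\in(n_*,t)$ with $t'\ge2^{-\Lambda}t$ and $\mu_{t'}\le\mu_t-1$, and we move to $t'$.

After at most $V$ moves we reach a stage $t_0\in(n_*,n]$ with $t_0\ge N_0$ and $\mu_{t_0}\le Q$.

Since $V-1-Q>4Qk$, there is a nonexceptional $\mu\in\{Q+1,\dots,V-1\}$. The index $\mu_t$ changes by at most one per stage, so $\mu_t=\mu-1$ and $\mu_{t+1}=\mu$ for some $t\in[t_0,n)$. The point $\bar a_t$ is within $5\rho$ of both $E_{\mu-1}$ and $E_\mu$. These segments are products of intervals, so it is within $5\rho$ of their intersection $\theta_\mu$.

Let $T$ be the power of two with $2t\le T<4t$. By (P2) with $j=3$,
$$\|\bar a_{t'}-\theta_\mu\|\le117\rho<h/2\qquad\text{for }t\le t'\le\min(n,2T).$$
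So $m_{t'}=\mu\ne V$ at these stages, which forces $n>2T$. Both $m$ and $s$ are therefore constant on $[t,2T]$. By (P1) the epoch $(T,2T]$ is regular, and the average of $g_\mu$ in it is at least $h/128$.

On the other hand, the average of $g_\mu$ over the first $t'$ stages equals
$$\sum_{l=1}^D\Big[(\theta^l_\mu-\bar a^l_{t'})(\bar z^l_{t'}+\varphi^l_\mu\bar z^{D+l}_{t'})-C_{t'}^{l,l}-\varphi_\mu^lC_{t'}^{l,D+l}\Big].$$
For $t'=T$ and $t'=2T$ its absolute value is at most $2D(117+7)\rho=248D\rho$. The average within the epoch is thus at most $744D\rho=0.00744\,h<h/128$, a contradiction.

*Step 7. Conclusion.* Let $n\ge2N_1$. We show that $\operatorname{dist}(\bar x_n,F)\ge\lambda/2$, using $\|\bar x_t-\bar x_n\|\le2(n-t)/n$ for $t\le n$.

Consider first the wall. We may assume $\operatorname{dist}(\bar x_n,L)\le\kappa/2$. Then all stages in $[(1-\kappa/4)n,n]$ are blocked, and by Step 6 the sign is constant on them. Since $n\ge16/\kappa$, (P1) gives $|Y_n|=n\lambda$. Hence $|\bar y_n|\ge\lambda/2$.

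Consider next the gate at $\theta_\mu$, and the end at $\theta_\mu$ if there is one. We may assume $\|\bar a_n-\theta_\mu\|\le4\rho$. Then $m_t=\mu$ for all $t\in[(1-h/8)n,n]$. By (P1), $\bar r^\mu_n\ge\rho-\lambda/2$, so the distance from the gate is at least $\lambda/2$. If $\mu=1$, all these stages are resets with sign $-1$, so $\bar y_n\le-\lambda/2$. If $\mu=V$, likewise $\bar y_n\ge\lambda/2$.

The strategy of Step 4 does not depend on $N_0$, and $N_1$ does not depend on the automaton. The strategy therefore keeps distance $\lambda/2$ from $F$ against $\mathcal A_k$. Since $\lambda$ is at least a constant times $k^{-1/D}$, the theorem follows. ∎
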